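\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ED}{\mathbb E_{\mathcal D}}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Nreg}{N_{\mathrm{reg}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\cost}{cost}

\title{Mini-Batch Normalization Destroys the Sparsity of\\ Optimal Piecewise-Affine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained with batch normalization (BN) are observed to have more affine regions near the data than networks trained without it, but this comparison has remained a hypothesis. We prove it at the optimum of the training objective, for one hidden ReLU layer, squared loss and weight decay. On $N$ examples in $\R^d$, every optimal network without BN, or with full-batch BN, has at most $4N^d$ switching hyperplanes. With reshuffled mini-batches of a large fixed size $M$, every sufficiently wide optimal network can be forced to have $N^{\Omega(M)}$ regions in a single window, and an exponent of order $M$ is best possible. For independent samples in any dimension and any target that is not affine on the window, every near-optimal network has at least $\lambda^{-1/(d+5)}$ regions there, for small weight decay $\lambda$ down to $N^{-\Omega(M)}$. In dimension one, at fixed $\lambda$, a constant fraction of all neurons switch at distinct points of the window, up to width $N^{\Omega(M)}$. For data on concentric shells in any dimension $d\ge2$, again at fixed $\lambda$, the numbers of window cuts and of interior intersections of every order are all $N^{\Omega(M)}$. The cause is that the fluctuating batch statistics turn a finite training set into a smooth distribution, up to an error $N^{-\Omega(M)}$.
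\end{abstract}

\section{Introduction}\label{sec:intro}

Batch normalization (BN) \citep{ioffe} is usually analyzed as a device that makes optimization easier. It also changes the objective being optimized, because the prediction on an example depends on the other members of its mini-batch. Much less is known about what this change does to the learned function.

For ReLU networks, the function is described by a partition of the input space into affine regions. \citet{bala} observed that BN draws this partition toward the data. \citet{qi} counted the regions in windows around the data and found many more of them in trained BN networks than in matched baselines. They expressed the count through hyperplanes that cut the window and intersections that lie inside it. The comparison of trained models was thereby reduced to two hypotheses: BN increases the number of cuts, and BN increases the number of interior intersections of each order. Both were left unproved.

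The theory of weight decay points the other way. Optimal shallow ReLU networks are sparse: their number of distinct neurons is bounded in terms of the sample size, whatever the width \citep{parhi,wang}. The same holds with full-batch BN \citep{ergen}. One might therefore suspect that the extra regions are left over from initialization and would disappear if training were completed. This paper addresses the following question.
\begin{quote}
\emph{Does the training objective of a BN network itself require a finer partition near the data?}
\end{quote}

There are three obstacles. The optimal network has no closed form. The training set is finite and the penalty promotes sparsity. Finally, a network can have many neurons and few regions in a given window, because its hyperplanes may coincide, cancel, or lie elsewhere.

We show that the answer is yes, and that the reason is the variation of the statistics from one batch to the next. Below, $N$ is the sample size, $M$ the batch size, $n$ the width, $\lambda$ the weight decay, and $\kappa>0$ depends only on the dimension $d$. We take $M$ large and fixed, $\lambda$ small, and $N\to\infty$. Without BN, or with full-batch BN, every optimal network has at most $4N^d$ hyperplanes, for all $n$ and $\lambda$. Our contributions are to be read against this bound.

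\begin{itemize}
\item \textbf{A lower bound in every dimension.} For independent samples and a window on which the regression function is not affine, every near-optimal BN network has at least $\lambda^{-1/(d+5)}$ regions in the window, for all $\lambda\ge N^{-\kappa M}$ (Theorem~\ref{thm:general}). Hence no bound $N^{o(M)}$, uniform in $\lambda$, holds even for the sparsest optimal network. A bound $N^M$ does hold.

\item \textbf{The maximal order at fixed weight decay.} For $d=1$ and fixed $\lambda$, every optimal network of width $n$ has at least $c\min\{n,N^{\kappa M}\}$ regions in the window, out of a possible $n+1$ (Theorem~\ref{thm:one}).

\item \textbf{Cuts and intersections of every order.} For $d\ge2$, fixed $\lambda$ and data on concentric shells, the numbers of window cuts and of $k$-fold interior intersections, $2\le k\le d$, all reach $cN^{\kappa M}$ (Theorem~\ref{thm:shell}). In this setting both orderings proposed by \citet{qi} hold between optimal networks (Corollary~\ref{cor:hyp}).
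\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} contains the results and their proofs. Sections~\ref{sec:discussion}--\ref{sec:conclusion} cover interpretation, limitations and conclusions.

\section{Related Work}\label{sec:related}

Two lines of research bear on our question. One studies the effect of batch statistics, and the other studies the number of affine pieces of a network.

\subsection{Batch Statistics and the Training Objective}

\citet{luo} interpret the randomness of batch statistics as a regularizer, and \citet{bala} describe it as a jitter of the partition boundaries. \citet{wu} show that SGD with random reshuffling and BN optimizes a distorted risk, the average over all batches, and analyze its minimizers for linear networks. Our objective is this risk for ReLU networks, with weight decay. The closest result on optimal ReLU networks is that of \citet{ergen}. They show that full-batch BN amounts to whitening the data, so that optimal networks are sparse and solve a convex program of polynomial size in fixed dimension. We show that this sparsity does not survive reshuffling.

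\subsection{Region Counts and Sparse Optima}

Region counts have been studied for extremal weights \citep{montufar} and for random weights \citep{hanin,ozkan}. \citet{wei} raise local counts with an explicit regularizer. The lower bound of \citet{qi} is conditional on the standardized offsets being small, and does not say where training puts them. We take from that paper the frozen-batch map, the standardized offsets and the local counts. For optimal networks, representer theorems give upper bounds on the number of neurons \citep{savarese,parhi,wang,boursier,ongieparhi}.

Several of our tools are classical. The Fourier estimate in Lemma~\ref{lem:smooth} is of the kind used for Edgeworth expansions of resampled statistics \citep{hall}. The link between ReLU layers and the Radon transform is developed by \citet{ongie}, and Lemma~\ref{lem:probe} adapts the microlocal inversion of weighted Radon transforms \citep{quinto}. The estimate for consecutive knots in Theorem~\ref{thm:one} is modeled on one from convex regression \citep{gjw}.

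\section{Preliminaries and Variational Framework}\label{sec:prelim}

This section defines the networks, the objective, the local counts and the data.

\subsection{Networks and frozen-batch maps}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm and $B_r$ for the open ball of radius $r$ about $0$ in $\R^d$. Put $\omega(t):=\sqrt{1+t^2}$. Pairs $(u,S)$ of a vector and a symmetric matrix form a space of dimension $D:=d+d(d+1)/2$. Integrals of functions of $(u,S)$ are Lebesgue integrals over this space.

\paragraph{Networks.} For $w\in\Sph$ and $S\succeq0$ let
\[
\sigma_w(S):=(w^\top Sw)^{1/2},\qquad z_w(u,S):=\langle w,u\rangle/\sigma_w(S),
\]
with $z_w:=0$ if $\sigma_w(S)=0$. A \emph{BN network} of width $n$ is a list of parameters together with the function
\begin{equation}\label{eq:net}
F(u,S)=a_0+\sum_{j=1}^n a_j\bigl(\gamma_jz_{w_j}(u,S)+\beta_j\bigr)_+ .
\end{equation}
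For reference statistics $(\mu,\Sigma)$, the \emph{frozen-batch map} is $x\mapsto F(x-\mu,\Sigma)$. In training, $(\mu,\Sigma)$ are the mean and covariance of the current batch. In \emph{inference mode} we use those of the training set. Like \citet{ergen} and \citet{wu}, we set the stabilizing constant of BN to zero. The raw bias and the length of $w_j$ then cancel, so \eqref{eq:net} is the general form.

\subsection{The mini-batch objective}

Let $\mathcal D=(x_i,y_i)_{i\le N}$ with $|y_i|\le1$. Choose a uniformly random set $\mathcal B$ of $M$ indices and a uniformly random $i\in\mathcal B$. Set
\[
\mu:=\frac1M\sum_{j\in\mathcal B}x_j,\qquad S:=\frac1M\sum_{j\in\mathcal B}(x_j-\mu)(x_j-\mu)^\top,\qquad u:=x_i-\mu,\qquad y:=y_i,
\]
and write $\ED$ for the average over this choice. Under random reshuffling, the expected loss of a batch is $\frac12\ED(F-y)^2$. We add the weight decay $\frac\lambda2\sum_{j\ge1}(a_j^2+\gamma_j^2+\beta_j^2)$. Minimizing over the rescalings of each neuron that leave $F$ unchanged gives the equivalent objective
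\begin{equation}\label{eq:J}
J(F):=\tfrac12\ED(F-y)^2+\lambda\cost(F),\qquad \cost(F):=\sum_{j\ge1}|a_j|\sqrt{\gamma_j^2+\beta_j^2}.
\end{equation}
Let $J^*$ be the infimum over all widths, and let $\Delta(F):=J(F)-J^*$ be the \emph{optimality gap}. A network is \emph{optimal at width $n$} if it minimizes $J$ among networks of that width. A \emph{unit neuron} is a function $(\gamma z_w+\beta)_+$ with $\gamma^2+\beta^2=1$. The constant $1$ is a unit neuron.

The \emph{baseline} network is $a_0+\sum_ja_j(\langle w_j,x\rangle+b_j)_+$, with unconstrained $w_j$ and cost $\sum_j|a_j||(w_j,b_j)|$. Neurons of zero cost are discarded in both models.

\subsection{Local region counts}

A neuron with $\gamma_j\ne0$ has standardized offset $t_j:=-\beta_j/\gamma_j$. Summing over these neurons, define a signed measure on $\Sph\times\R$ by
\[
\rho_F:=\sum_j\tfrac12a_j|\gamma_j|\bigl(\delta_{(w_j,t_j)}+\delta_{(-w_j,-t_j)}\bigr).
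\]
Then
\begin{equation}\label{eq:bend}
F(u,S)=\tfrac12\int|z_w(u,S)-t|\,d\rho_F(w,t)+(\text{a function affine in }u).
\end{equation}
For $\Sigma\succ0$, each pair of atoms $\pm(w,t)$ of $\rho_F$ gives one \emph{effective hyperplane} $\{x:\langle w,x-\mu\rangle=t\sigma_w(\Sigma)\}$. These hyperplanes are distinct, and the gradient of the frozen-batch map jumps across each of them.

For an open convex window $\Omega$, let $f_k(\Omega)$ be the number of $k$-element sets of effective hyperplanes with a common point in $\Omega$. Thus $f_1$ counts window cuts, and $f_2,\dots,f_d$ count interior intersections. Let $\Nreg(\Omega)$ be the number of cells into which the effective hyperplanes divide $\Omega$. Each cut splits at least one cell, so $\Nreg\ge1+f_1$. Lower bounds on these counts also hold for the full switching arrangement.

\subsection{Data and conventions}

\begin{assumption}\label{ass}
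The pair $(X,Y)$ has law $P$, with $|Y|\le1$. The input $X$ has a compactly supported density of bounded variation, mean $0$ and covariance $I$. The window $\Omega$ is an open convex subset of a ball $B_{r_0}$ contained in the support of $X$. The regression function $\E[Y\mid X]$ is not almost surely equal to an affine function on $\{X\in\Omega\}$.
\end{assumption}

This assumption is in force throughout. The normalization of the mean and covariance is harmless, since the BN problem is equivariant under invertible affine maps of the inputs. We use two sampling schemes.

\paragraph{Independent data.} The examples are $N$ independent draws from $P$. Put $R:=N$.

\paragraph{Shell data.} Here $d\ge2$, and $(OX,Y)$ has law $P$ for every orthogonal $O$. A spherical $R$-design is a finite family in $\Sph$ over which every polynomial of degree at most $R$ has the same average as over the sphere. Fix one, $\mathcal Z_R$, with at most $C_dR^{d-1}$ points; these exist by \citet{brv}. Draw $R$ independent examples $(X_s,Y_s)$ and $R$ independent uniform orthogonal matrices $O_s$. The training set consists of the points $(|X_s|O_se,Y_s)$ with $s\le R$ and $e\in\mathcal Z_R$. For $d=2$ one may take the regular $(R+1)$-gon, and the scheme is augmentation by rotations.

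\medskip
In both schemes $\mathcal D$ is a union of $R$ independent, identically distributed blocks, each example has law $P$, and $R\le N\le CR^d$.

\paragraph{Conventions.} ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$ with $M$ fixed. Constants $c,C>0$ may depend on $P$, $\Omega$ and $M$. They do not depend on $N$, $n$ or $F$, nor on $\lambda$ unless this is stated. Exponents $\kappa,\kappa_0,\kappa_1>0$ depend only on $d$. The threshold $M_0$ depends on $P$ and $\Omega$, and is increased finitely many times.

\section{Local Partition Geometry at the Optimum}\label{sec:theory}

The argument has three parts.
\begin{itemize}
\item Section~\ref{sec:sparse} collects \emph{deterministic facts} about optimal networks.
\item Sections~\ref{sec:smooth} and~\ref{sec:witness} replace the training set by a \emph{smooth density} and show that near-optimal networks bend inside the window.
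\item Sections~\ref{sec:general}--\ref{sec:shell} show, by three different arguments, that the bending is \emph{spread over many hyperplanes}.
\end{itemize}

\subsection{Sparse optima and optimality conditions}\label{sec:sparse}

The first statement is known in substance \citep{wang,ergen}. We give the proof in the form needed here.

\begin{proposition}[Sparsity without batch fluctuations]\label{prop:base}
For any training set, any width and any $\lambda>0$, every optimal baseline network has at most $4N^d$ distinct switching hyperplanes. Hence $f_k\le(4N^d)^k$ and $\Nreg\le(4N^d+1)^d$ in every window. The same holds for BN with $M=N$ if the sample covariance is nonsingular.
\end{proposition}

\begin{proof}
Suppose that neurons $j$ and $l$ have output weights of the same sign and are active on the same examples. Replace them by one neuron with parameters $|a_j|(w_j,b_j)+|a_l|(w_l,b_l)$ and output weight $\operatorname{sign}a_j$. The predictions do not change. The cost decreases strictly unless the two parameter vectors are proportional. Half-spaces cut out at most $2\sum_{k\le d}\binom{N-1}k\le2N^d$ subsets of the sample \citep{cover}, and there are two signs. For $M=N$, the pre-activation $\gamma z_w+\beta$ is an affine function of the whitened input with gradient of length $|\gamma|$. The BN problem is then the baseline problem for whitened data.
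\end{proof}

\begin{remark}[An upper bound for mini-batches]\label{rem:cara}
For independent data and $M>d$, all batch covariances are almost surely nonsingular. The unit neurons, evaluated at the $M\binom NM$ pairs $(\mathcal B,i)$, then form a compact set of vectors. By Carath\'eodory's theorem, $J^*$ is attained by a network with at most $M\binom NM+1$ neurons. This is at most $N^M$ for $M\ge3$.
\end{remark}

\begin{lemma}[Near-optimal networks]\label{lem:opt}
Let $0<\lambda\le1$.
\begin{enumerate}
\item[(i)] The infimum of $\Delta$ over networks of width $n$ is at most $1/(8\lambda^2n)$.
\item[(ii)] If $\Delta(F)\le\lambda^2/2$, then $\ED F^2\le6$, $\ 1+|a_0|+\cost(F)\le6/\lambda$, and $|\ED[(y-F)\varphi]|\le2\lambda$ for every unit neuron $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each batch, $z_w$ has mean zero and variance at most one. So $\ED\varphi^2\le1$ for every unit neuron.

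Part (i) is Maurey's sampling argument \citep{barron}. Take $F$ with $J(F)\le J(0)\le\frac12$, so that $A:=\cost(F)\le1/(2\lambda)$, and write it with unit neurons. Sample $n$ of them independently with probabilities $|a_j|/A$, and give them the weights $A\operatorname{sign}(a_j)/n$. The expected objective is at most $J(F)+A^2/(2n)$. Now let $J(F)\to J^*$.

In (ii) we have $J(F)\le1$. Hence $\cost(F)\le1/\lambda$, $\ (\ED F^2)^{1/2}\le1+\sqrt2$, and $|a_0|\le1+\sqrt2+1/\lambda$. For real $s$, adding the neuron $s\varphi$ gives
\[
J^*\le J(F)-s\,\ED[(y-F)\varphi]+s^2/2+\lambda|s|.
\]
Optimizing over $s$ yields $|\ED[(y-F)\varphi]|\le\lambda+\sqrt{2\Delta(F)}$.
\end{proof}

\subsection{Reshuffling smooths the training set}\label{sec:smooth}

The law of $(u,S)$ under $\ED$ is discrete, and it approaches its population counterpart slowly. It is nevertheless extremely close to a smooth density that depends on the sample. Put $m:=M-1$. Let $K\ge3$ be an integer depending only on $d$, to be fixed in Lemma~\ref{lem:probe}.

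\begin{lemma}[Smoothing]\label{lem:smooth}
Let $M\ge M_0$. For a batch of $M$ independent draws from $P$, the pair $(u,S)$ has a density $p_\infty\in C^K$, and $q_\infty:=\E[y\mid u,S]\,p_\infty\in C^K$. For either sampling scheme there are functions $p,q$ depending on $\mathcal D$, with $|q|\le p$ and $\int p=1$, such that:
\begin{enumerate}
\item[(i)] $p$ is supported in a fixed compact subset of $\{uu^\top\preceq mS\}$;
\item[(ii)] $p\to p_\infty$ and $q\to q_\infty$ in $C^K$, in probability;
\item[(iii)] w.h.p., for all unit neurons $\varphi,\varphi'$,
\[
\Bigl|\ED[\varphi\varphi']-\int\varphi\varphi'p\Bigr|+\Bigl|\ED[y\varphi]-\int\varphi q\Bigr|\le\varepsilon_N:=N^{-\kappa_0M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $\Phi(x):=(x,xx^\top)$ and $T=(T_1,T_2):=\sum_{j\in\mathcal B\setminus\{i\}}\Phi(x_j)$. Then $T=T(x_i,u,S)$, where
\begin{equation}\label{eq:T}
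T(x,u,S):=M\bigl(x-u,\ S+(x-u)(x-u)^\top\bigr)-\Phi(x).
\end{equation}
For fixed $x$ this is a polynomial bijection with polynomial inverse and absolute Jacobian $M^D$. A direct computation gives $M(mS-uu^\top)=mT_2-T_1T_1^\top$.

\emph{One example.} The characteristic function $\chi$ of $\Phi(X)$ satisfies
\begin{equation}\label{eq:decay}
|\chi(\xi)|\le C(1+|\xi|)^{-1/4}.
\end{equation}
To see this for large $\xi=(\xi_1,\xi_2)$, consider the phase $\langle\xi_1,x\rangle+x^\top\xi_2x$. If $|\xi_2|\ge|\xi|^{1/2}$, van der Corput's second-derivative estimate along a leading eigenvector of $\xi_2$ gives the bound $C|\xi_2|^{-1/2}$. Otherwise, one integration by parts along $\xi_1$ gives $C(1+|\xi_2|)/|\xi_1|$. Both steps use that the density has bounded variation.

\emph{One batch.} Let $\chi_N$ be the empirical characteristic function of the points $\Phi(x_j)$. Let $\chi^{(i)}$ be the characteristic function of $T$ given $\mathcal D$ and $i$. It is an average of products over $m$-tuples of distinct indices different from $i$. By inclusion--exclusion, the sum over these tuples is a linear combination, indexed by the partitions of $\{1,\dots,m\}$, of products of unrestricted sums. A part of size one contributes at most $N|\chi_N|+1$. A part of size $b\ge2$ contributes at most $N\le N^{b/2}$. Therefore
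\[
\max_i|\chi^{(i)}-\chi_N^m|\le C/N,\qquad \max_i|\chi^{(i)}|\le C\bigl(|\chi_N|+N^{-1/2}\bigr)^m .
\]
Hoeffding's inequality for the $R$ blocks gives $\E|\chi_N-\chi|^m\le CR^{-m/2}$. Hence
\begin{equation}\label{eq:env}
\E\max_i|\chi^{(i)}(\xi)|\le C(1+|\xi|)^{-m/4}+CR^{-m/2}.
\end{equation}

\emph{Mollification.} Let $h:=R^{-m/(4(K+D))}$. Let $Z=(Z_1,Z_2)$ be an independent random vector with a fixed smooth compactly supported density, such that $|Z_1|\le1$ and $Z_2\succeq C'I$. Since $T_1$ is bounded, for large $C'$ the inequality $T_1T_1^\top\preceq mT_2$ is inherited by $T+hZ$. Let $\pi_i$ be the density of $T+hZ$ given $\mathcal D$ and $i$, and define
\begin{equation}\label{eq:pq}
p(u,S):=\frac{M^D}N\sum_i\pi_i\bigl(T(x_i,u,S)\bigr),\qquad q(u,S):=\frac{M^D}N\sum_iy_i\,\pi_i\bigl(T(x_i,u,S)\bigr).
\end{equation}
Thus $p$ is the density of a perturbation of $(u,S)$ of size at most $Ch$, and (i) holds.

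The characteristic function $\chi_Z$ of $Z$ decays rapidly. For $m>4(K+D)$ and $A\ge1$, \eqref{eq:env} gives
\begin{equation}\label{eq:tail}
\E\int_{|\xi|>A}(1+|\xi|)^K\max_i|\chi^{(i)}(\xi)|\,|\chi_Z(h\xi)|\,d\xi\le CA^{K+D-m/4}+CR^{-m/4}.
\end{equation}
On $\{|\xi|\le A\}$, the Fourier transform of $\pi_i$ converges to $\chi^m$ in $L^1$, in probability and uniformly in $i$. By Fourier inversion, $\max_i\|\pi_i-\pi_\infty\|_{C^K}\to0$ in probability, where $\pi_\infty$ is the density of a sum of $m$ independent copies of $\Phi(X)$. The law of large numbers in $C^K$, applied to the blocks in \eqref{eq:pq}, gives (ii), with $p_\infty(u,S)=M^D\E\,\pi_\infty(T(X,u,S))$.

\emph{Comparison.} On the convex set $\{uu^\top\preceq mS\}$ we have $|z_w|\le\sqrt m$, and on its bounded subsets $|\nabla z_w|\le C/\lambda_{\min}(S)$. W.h.p.\ $p\le C$, so the perturbed covariance has smallest eigenvalue below $h^{1/2}$ with probability at most $Ch^{1/2}$. Outside this event, the perturbation changes each unit neuron by at most $Ch^{1/2}$. The left side of (iii) is thus at most $Ch^{1/2}$. Since $N\le CR^d$, this is at most $N^{-\kappa_0M}$ for large $N$.
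\end{proof}

We call $F$ \emph{near-optimal} if $\Delta(F)\le\lambda^2/2$. Suppose that $\varepsilon_N^{1/3}\le\lambda\le1/20$. Every $\psi\in C_c^2(\R)$ satisfies $\psi(z)=\int\psi''(t)(z-t)_+\,dt$, and $(z_w-t)_+/\omega(t)$ is a unit neuron. So Lemmas~\ref{lem:opt}(ii) and~\ref{lem:smooth}(iii) give, for all near-optimal $F$ and all $w$ and $\psi$,
\begin{equation}\label{eq:kkt}
\int F^2p\le9,\qquad \Bigl|\int(q-Fp)\,\psi(z_w)\Bigr|\le3\lambda\int_\R|\psi''|\,\omega .
\end{equation}

\begin{lemma}[Positivity]\label{lem:pos}
There are numbers $s_M\to0$ with $s_M\sqrt M\to\infty$ such that, for $M\ge M_0$, we have $p_\infty(u,S)>0$ whenever $|u|\le r_0$ and $|S-I|\le s_M$.
\end{lemma}

\begin{proof}
The vector $\Phi(X)$ has nonsingular covariance, and a power of $|\chi|$ is integrable by \eqref{eq:decay}. Under these conditions the densities of its centered, normalized sums converge uniformly to a Gaussian density \citep[Theorem~19.1]{br}. Hence $\pi_\infty>0$ within distance $A_m\sqrt m$ of $m(0,I)$, for some $A_m\to\infty$ with $A_m\le m^{1/4}$. Put $s_M:=A_m/(3\sqrt M)$. By \eqref{eq:T}, $T(u,u,S)-m(0,I)=M(0,S-I)+O(1)$. So $\pi_\infty(T(x,u,S))>0$ for $x$ near $u$, and $u$ lies in the support of $X$.
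\end{proof}

Write $\mathcal S:=\{S:|S-I|<s_M\}$. The covariance of a population batch lies in $\mathcal S$ with probability tending to one as $M\to\infty$.

\subsection{Near-optimal networks bend inside the window}\label{sec:witness}

\begin{proposition}[A witness of curvature]\label{prop:witness}
There are $\alpha\in(0,1]$, $\lambda_1\in(0,1/20]$ and an open convex set $\Omega'$ with closure in $\Omega$, all independent of $M$, with the following property. For $M\ge M_0$ there is a function
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{k,l}\partial_{u_k}\partial_{u_l}\theta_{kl},\qquad \theta_{kl}\in C_c^\infty(\mathcal O),\quad \mathcal O:=\Omega'\times\mathcal S,
\end{equation}
with $\int|\Gamma|\le2$, such that w.h.p., for all $\lambda\in[\varepsilon_N^{1/3},\lambda_1]$, every near-optimal network satisfies $\int F\Gamma\ge\alpha/2$.
\end{proposition}

\begin{proof}
Choose $\Omega'$ so that the regression function is not affine on it. Let $\mathcal V\subset L^2(P_X)$ consist of the affine functions multiplied by $\mathbf 1_{\Omega'}$. There is a unit vector $U_0\perp\mathcal V$, vanishing outside $\Omega'$, with $\alpha:=\E[YU_0(X)]>0$. Finite sums $U(x)=\sum_l\psi_l(\langle w_l,x\rangle)$ with $\psi_l\in C_c^\infty(\R)$ are dense in $L^2(P_X)$, by uniqueness of the Fourier transform. Fix one with $\|U-U_0\|\le\alpha/100$, and put $\Psi:=\sum_l\psi_l(z_{w_l})$.

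Consider a population batch and let $M\to\infty$. Then $(\mu,S)\to(0,I)$ and $\max_i|\Psi(x_i-\mu,S)-U(x_i)|\to0$ in probability. Since $\Psi$ is bounded,
\[
\int\Psi q_\infty\to\E[YU(X)]\ge0.99\alpha,\qquad \|\Psi\|_{L^2(p_\infty)}\to\|U\|,\qquad \limsup\|\Psi\mathbf 1_{\mathcal O^c}\|_{L^2(p_\infty)}\le\frac\alpha{100}.
\]

Let $\mathcal A\subset L^2(p_\infty)$ consist of the functions $(A_0(S)+\langle A_1(S),u\rangle)\mathbf 1_{\mathcal O}$. For $G\in\mathcal A$, exchangeability gives
\[
\int\Psi Gp_\infty=\E\,\frac1M\sum_{i=1}^M\Psi(u_i,S)G(u_i,S),\qquad u_i:=x_i-\mu.
\]
Within one batch, the vector $(G(u_i,S))_i$ lies in the span of the $d+1$ vectors formed by the coordinates of $(1,u_i)\mathbf 1_{\Omega'}(u_i)$. Let $\Pi_M$ be the length of the projection of $(\Psi(u_i,S))_i$ onto this span, for the normalized inner product on $\R^M$. By Cauchy--Schwarz,
\[
\Bigl|\int\Psi Gp_\infty\Bigr|\le(\E\,\Pi_M^2)^{1/2}\|G\|_{L^2(p_\infty)}.
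\]
The variable $\Pi_M$ is bounded, and the Gram matrix of the $d+1$ vectors has a nonsingular limit. By the law of large numbers, $\Pi_M$ converges in probability to the length of the projection of $U$ onto $\mathcal V$, which is at most $\alpha/100$.

By Lemma~\ref{lem:pos}, $p_\infty$ is bounded below on $\mathcal O$. A function on $\mathcal O$ is orthogonal in $L^2(p_\infty)$ to all $\Gamma/p_\infty$, with $\Gamma$ of the form \eqref{eq:Gamma}, exactly when its distributional Hessian in $u$ vanishes. Thus $L^2(p_\infty)$ is the orthogonal sum of three spaces: the functions vanishing on $\mathcal O$, the space $\mathcal A$, and the closure of the functions $\Gamma/p_\infty$. We have shown that the first two components of $\Psi$ are small. For $M\ge M_0$ we can therefore choose $\Gamma$ with
\begin{equation}\label{eq:approx}
\int\Psi q_\infty\ge0.9\alpha,\qquad\|\Psi-\Gamma/p_\infty\|_{L^2(p_\infty)}\le\alpha/30,
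\end{equation}
and then $\int|\Gamma|\le\|\Gamma/p_\infty\|_{L^2(p_\infty)}\le2$.

Now fix $M$. By Lemma~\ref{lem:smooth}(ii), w.h.p.\ $\int\Psi q\ge0.8\alpha$ and $\|\Psi-\Gamma/p\|_{L^2(p)}\le\alpha/20$. Choose $\lambda_1$ with $3\lambda_1\sum_l\int|\psi_l''|\omega\le\alpha/10$. By \eqref{eq:kkt},
\[
\int F\Gamma\ge\int F\Psi p-\frac{3\alpha}{20}\ge\int\Psi q-\frac\alpha{10}-\frac{3\alpha}{20}\ge\frac\alpha2.\qedhere
\]
\end{proof}

\begin{remark}[Admissible reference statistics]\label{rem:adm}
Suppose that $t=z_w(u,S)$ for some $(u,S)\in\mathcal O$. The hyperplane $\{\langle w,x-\mu\rangle=t\sigma_w(\Sigma)\}$ contains the point $\mu+u\,\sigma_w(\Sigma)/\sigma_w(S)$. So there is $s_0>0$, depending only on $P$ and $\Omega$, such that for $M\ge M_0$ this hyperplane cuts $\Omega$ whenever $|\mu|+|\Sigma-I|\le s_0$. In particular $|t|<r_0$. We call such $(\mu,\Sigma)$ \emph{admissible}. W.h.p.\ they include the inference statistics, and the statistics of all but a fraction $O(1/M)$ of the mini-batches.
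\end{remark}

\subsection{A lower bound in every dimension}\label{sec:general}

By \eqref{eq:kkt}, $Fp$ and the smooth function $q$ have nearly the same integrals against combinations of neurons. We construct a combination that measures one Fourier coefficient of $\rho_F$. Since $\cost(F)$ may be of order $1/\lambda$, the construction must be accurate to high order. Put $L:=3(d+4)(d+5)$.

\begin{lemma}[Measuring the offsets]\label{lem:probe}
Let $K$ be large enough in terms of $d$. Let $\Theta$ be smooth and compactly supported in $\Sph\times(-r_0,r_0)$. W.h.p., for each $\tau\ge1$ there is a function $b$, supported in $\operatorname{supp}\Theta$ and with $\|b\|_{C^2}\le C$, such that
\[
\Psi_\tau:=\int_{\Sph}\ee^{\ii\tau z_w}\,b(w,z_w)\,dw
\]
satisfies $|\int\Psi_\tau q|\le C\tau^{-L}$ and, for every network $F$,
\begin{equation}\label{eq:probe}
\Bigl|\int F\Psi_\tau p-2\tau^{-d-1}\int\ee^{\ii\tau t}\,\Theta\,d\rho_F\Bigr|\le C\tau^{-L}\bigl(|a_0|+\cost(F)\bigr).
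\end{equation}
\end{lemma}

\begin{proof}
\emph{Whitening.} For $S\succ0$, the map $e_S(w):=S^{1/2}w/\sigma_w(S)$ is an odd diffeomorphism of the sphere. Let $w_S$ be its inverse and $j_S>0$ the Jacobian of $w_S$. Put $p_S(v):=p(S^{1/2}v,S)\sqrt{\det S}$. Then $z_w(S^{1/2}v,S)=\langle e_S(w),v\rangle$, and $p_S$ is supported in $\{|v|\le\sqrt m\}$.

Every derivative used below has order bounded in terms of $d$. Such derivatives of the changes of variables are at most $C\lambda_{\min}(S)^{-C_d}$. On the other hand, $p$ vanishes unless $S\succeq0$, and w.h.p.\ it is bounded in $C^K$. By Taylor's theorem, its derivatives of order $k$ are at most $C\lambda_{\min}(S)^{K-k}$. The same holds for $q$. We fix $K$ so large that the second factor compensates for the first. All estimates below are then uniform in $S$, and can be integrated over the bounded range of $S$.

\emph{Expansion.} For $w'\in\Sph$, let $\mathcal Rb(w',\cdot)$ be the density of the image of the complex measure $\Psi_\tau p\,du\,dS$ under $z_{w'}$. With $e':=e_S(w')$,
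\[
\mathcal Rb(w',t)=\int dS\int_{\Sph}de\;j_S(e)\int_{e'^\perp}dv\;\ee^{\ii\tau\langle e,te'+v\rangle}\,b\bigl(w_S(e),\langle e,te'+v\rangle\bigr)\,p_S(te'+v).
\]
This vanishes for $|t|>\sqrt m$. Take a smooth $\theta$ that equals one near $1$ and vanishes below $1/2$. Split the integral into three parts with the weights $\theta(\langle e,e'\rangle)$, $\theta(-\langle e,e'\rangle)$ and the remainder. In the third part the $v$-gradient of the phase is bounded below, so integration by parts gives $O(\tau^{-L}\|b\|_{C^L})$. The second part equals the first part evaluated at $(-w',-t)$.

In the first part write $e=\sqrt{1-|\eta|^2}\,e'+\eta$ with $\eta\in e'^\perp$, and substitute $v':=v-t\eta/(1+\sqrt{1-|\eta|^2})$. The phase becomes exactly $t+\langle\eta,v'\rangle$. For amplitudes $A$ supported in a fixed compact set, stationary phase for a quadratic form \citep[Lemma~7.7.3]{horm} gives
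\[
\iint\ee^{\ii\tau\langle\eta,v'\rangle}A\,d\eta\,dv'=\Bigl(\frac{2\pi}\tau\Bigr)^{d-1}\Bigl[\sum_{k<L}\frac{(\ii\langle\partial_\eta,\partial_{v'}\rangle)^kA(0,0)}{k!\,\tau^k}+O\bigl(\tau^{-L}\|A\|_{C^{2L+2d}}\bigr)\Bigr].
\]
At $\eta=v'=0$ the argument of $b$ is $(w',t)$, whatever the value of $S$. After integration over $S$, the first part therefore equals
\[
\tau^{1-d}\ee^{\ii\tau t}\Bigl[\sum_{k<L}\tau^{-k}(\mathcal L_kb)(w',t)+O\bigl(\tau^{-L}\|b\|_{C^{2L+2d}}\bigr)\Bigr].
\]
Here $\mathcal L_k$ is a differential operator of order at most $2k$ that does not depend on $\tau$. The operator $\mathcal L_0$ is multiplication by
\[
(2\pi)^{d-1}\int j_S(e')\,p\bigl(tSw'/\sigma_{w'}(S),\,S\bigr)\sqrt{\det S}\,dS .
\]
The integrand is nonnegative. By Lemmas~\ref{lem:smooth}(ii) and~\ref{lem:pos}, applied near $S=I$, the multiplier is w.h.p.\ at least $c$ for $|t|\le r_0$. When $d=1$ the sphere has two points, and the formula is exact with $\mathcal L_0$ alone.

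\emph{Inversion.} Define
\[
b_0:=\mathcal L_0^{-1}(\ii+\tau^{-1}\partial_t)^2\Theta,\qquad b_k:=-\mathcal L_0^{-1}\sum_{l=1}^k\mathcal L_lb_{k-l},\qquad b:=\sum_{k<L}\tau^{-k}b_k .
\]
These functions are supported in $\operatorname{supp}\Theta$ and bounded in $C^{2L+2d}$, uniformly in $\tau\ge1$. The terms of orders $1,\dots,L-1$ cancel, and we obtain
\[
\mathcal Rb=\tau^{-d-1}\partial_t^2\,\Xi+O(\tau^{-L}),\qquad\Xi(w,t):=\ee^{\ii\tau t}\Theta(w,t)+\ee^{-\ii\tau t}\Theta(-w,-t).
\]
Integrate against $(\gamma t+\beta)_+$, and integrate by parts twice:
\[
\int(\gamma z_w+\beta)_+\Psi_\tau p=\tau^{-d-1}|\gamma|\,\Xi(w,-\beta/\gamma)+O\bigl(\tau^{-L}\sqrt{\gamma^2+\beta^2}\bigr).
\]
The main term is absent if $\gamma=0$. Summing over the neurons and the output bias gives \eqref{eq:probe}. Finally, the image of $q\,du\,dS$ under $z_w$ has a density bounded in $C^L$. So $L$ integrations by parts bound $\int\Psi_\tau q$.
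\end{proof}

\begin{lemma}[Few atoms force high frequencies]\label{lem:atoms}
Let $\nu$ be a real signed measure on $(-r_0,r_0)$ consisting of $n_0$ atoms. If $\tau_0\ge1$ and $|\widehat\nu(\tau)|\le A|\tau|^{d+3}$ for all $|\tau|\ge\tau_0$, then $|\nu(\R)|\le CA\bigl(\tau_0(n_0+1)\bigr)^{d+4}$.
\end{lemma}

\begin{proof}
View $\nu$ on the circle $\R/2r_0\mathbb Z$. Let $Q$ be the part of its Fourier series with frequencies $|\tau|<\tau_0$, so that $\|Q\|_\infty\ge|\nu(\R)|/(2r_0)$. By Bernstein's inequality $\|Q'\|_\infty\le\tau_0\|Q\|_\infty$, there is an arc of length $c/\tau_0$ on which $Q$ has constant sign and $|Q|\ge\|Q\|_\infty/2$. It contains an open arc of length $\ell=c/(\tau_0(n_0+1))$ with no atom. Let $\theta\ge0$ be a fixed smooth bump, rescaled to this arc and of integral one. Since $\int\theta\,d\nu=0$,
\[
\tfrac12\|Q\|_\infty\le\Bigl|\int\theta Q\Bigr|\le C\sum_{\tau\in(\pi/r_0)\mathbb Z}A|\tau|^{d+3}(1+\ell|\tau|)^{-d-5}\le CA\ell^{-d-4}.\qedhere
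\]
\end{proof}

\begin{theorem}[Local counts in every dimension]\label{thm:general}
Let the data be independent and let $M\ge M_0$. There is $\lambda_0=\lambda_0(P,\Omega,M)>0$ such that the following holds w.h.p. For all $\lambda\in[N^{-\kappa M},\lambda_0]$, all BN networks with $\Delta(F)\le\lambda^2/2$ and all admissible reference statistics,
\[
\Nreg(\Omega)>f_1(\Omega)\ge\lambda^{-1/(d+5)} .
\]
In particular, this holds for every network that is optimal at a width $n\ge\lambda^{-4}$.
\end{theorem}

\begin{proof}
Take $\kappa\le\kappa_0/3$. Integrating by parts in \eqref{eq:bend} gives $\int F\Gamma=\int\Theta\,d\rho_F$, where
\[
\Theta(w,t):=\sum_{k,l}\int\frac{w_kw_l}{\sigma_w(S)}\Bigl(\int_{\{u:\,z_w(u,S)=t\}}\theta_{kl}(u,S)\Bigr)dS .
\]
Here $w_k,w_l$ are coordinates of $w$, and the inner integral is with respect to surface measure. The function $\Theta$ is smooth. By Remark~\ref{rem:adm}, its support is a compact subset of $\{|t|<r_0\}$ and consists of hyperplanes that cut $\Omega$. Let $\nu$ be the $t$-marginal of $\Theta\rho_F$. It has at most $2f_1(\Omega)$ atoms, and $\nu(\R)\ge\alpha/2$ by Proposition~\ref{prop:witness}.

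Apply \eqref{eq:kkt} to the profiles $t\mapsto\ee^{\ii\tau t}b(w,t)$ of Lemma~\ref{lem:probe}, and integrate over $w$. This gives $|\int(q-Fp)\Psi_\tau|\le C\lambda\tau^2$. By Lemmas~\ref{lem:probe} and~\ref{lem:opt}(ii),
\[
|\widehat\nu(\pm\tau)|\le C\lambda\tau^{d+3}+C\lambda^{-1}\tau^{d+1-L}\le C\lambda\tau^{d+3}\qquad\text{for }\tau\ge\tau_0:=\lambda^{-2/L}.
\]
Lemma~\ref{lem:atoms} now yields $2f_1(\Omega)+1\ge c\lambda^{-1/(d+4)+2/L}$. Since $\frac1{d+4}-\frac2L>\frac1{d+5}$, the bound follows for small $\lambda_0$. The last claim follows from Lemma~\ref{lem:opt}(i).
\end{proof}

At $\lambda=N^{-\kappa M}$, every network attaining $J^*$ has at least $N^{\kappa M/(d+5)}$ effective hyperplanes through the window. Together with Remark~\ref{rem:cara}, this shows that the sparsest such network has $N^{\Theta(M)}$ neurons.

\subsection{Fixed weight decay in dimension one}\label{sec:one}

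For $d=1$ the weight decay need not tend to zero. The proof also identifies the optimal function on a subinterval of the window.

\begin{theorem}[A constant fraction of the neurons]\label{thm:one}
Let $d=1$, let the data be independent, and let $M\ge M_0$. Fix $0<\lambda\le\lambda_0(P,\Omega,M)$. There is $c_\lambda>0$ such that w.h.p., for all $n$, every BN network that is optimal at width $n$ satisfies
\[
\Nreg(\Omega)\ge c_\lambda\min\{n,\ N^{\kappa M}\}
\]
for all admissible reference statistics.
\end{theorem}

\begin{proof}
Networks are now functions of $z=u/\sqrt S$. Let $\bar p,\bar q,\bar p_\infty,\bar q_\infty$ be the $z$-marginals of $p,q,p_\infty,q_\infty$. By Lemma~\ref{lem:smooth}, $\bar p\to\bar p_\infty$ and $\bar q\to\bar q_\infty$ in $C^3$. Write $\varepsilon:=\varepsilon_N$. Let $F^*$ attain $J^*$ (Remark~\ref{rem:cara}), and write it with distinct unit neurons $\varphi_j$. The residual $r:=y-F^*$ satisfies the first-order conditions
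\begin{equation}\label{eq:exact}
\ED r=0,\qquad|\ED[r\varphi]|\le\lambda\ \text{ for all unit neurons }\varphi,\qquad\ED[r\varphi_j]=\lambda\operatorname{sign}a_j.
\end{equation}

\emph{Step 1: a strictly convex target.} The function $g_\infty:=\bar q_\infty/\bar p_\infty$ is not affine on the interval $z(\mathcal O)$. Otherwise $\int g_\infty(z)\Gamma=0$, whereas $|g_\infty|\le1$ and \eqref{eq:approx} give $\int g_\infty(z)\Gamma\ge\int\Psi q_\infty-\alpha/30>0$. Changing the sign of the labels if necessary, we find a compact interval $\mathcal I\subset z(\mathcal O)$ on which $g_\infty''>0$. For small $\lambda_0$, w.h.p.,
\[
g:=(\bar q-\lambda\omega'')/\bar p\qquad\text{satisfies}\qquad g''\ge c\ \text{ on }\mathcal I,
\]
and $\bar p\ge c$ there.

Call a point a \emph{convex knot} if the slope of $F^*$ increases at it. Let $\theta\ge0$ be a smooth bump of integral one in either outer third of $\mathcal I$. By \eqref{eq:kkt} with $\psi=\theta''/\bar p$, we have $|\int\theta''(g-F^*)|\le C\lambda$. So $\int\theta''F^*\ge c-C\lambda>0$, and both outer thirds contain a convex knot. From now on constants may depend on $\lambda$.

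\emph{Step 2: convex knots are dense.} Since $\ED r=0$, we have $\ED[r(t-z)_+]=\ED[r(z-t)_+]-\ED[rz]$. By \eqref{eq:exact}, the function
\[
\lambda\omega(t)-\ED[r(z-t)_+]-\max\{0,-\ED[rz]\}
\]
is nonnegative. It vanishes at each convex knot, because some neuron with $a_j>0$ switches there. Let $V(t)$ be the same expression with $\ED[r(z-t)_+]$ replaced by $\int(z-t)_+(\bar q-F^*\bar p)\,dz$. By Lemma~\ref{lem:smooth}(iii), on a neighborhood of $\mathcal I$,
\[
V\ge-C\varepsilon,\qquad V\le C\varepsilon\ \text{ at convex knots},\qquad V''=\bar p\,(F^*-g).
\]
Moreover $V$ and $V''$ are $C$-Lipschitz there. At a convex knot $t\in\mathcal I$,
\[
-C\varepsilon\le V(t+s)+V(t-s)-2V(t)\le s^2V''(t)+Cs^3 .
\]
Taking $s=\varepsilon^{1/3}$ gives $(F^*-g)(t)\ge-C\varepsilon^{1/3}$.

Let $t_1<t_2$ be consecutive convex knots in $\mathcal I$, and put $\ell:=t_2-t_1$. Between them $F^*$ is concave and $g''\ge c$. Hence $(F^*-g)(t)\ge\frac c2(t-t_1)(t_2-t)-C\varepsilon^{1/3}$, and
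\[
C\varepsilon\ge V(t_1)+V(t_2)-2V\Bigl(\frac{t_1+t_2}2\Bigr)=\int_{t_1}^{t_2}\min\{t-t_1,t_2-t\}\,V''(t)\,dt\ge c\ell^4-C\varepsilon^{1/3}\ell^2 .
\]
So $\ell\le C\varepsilon^{1/6}$, and therefore $|V|\le C\varepsilon^{1/6}$ on the middle third $\mathcal I'$. Second differences with step $\varepsilon^{1/18}$ then bound $V''$, and give
\begin{equation}\label{eq:shape}
\sup_{\mathcal I'}|F^*-g|\le C\varepsilon^{1/18}.
\end{equation}

\emph{Step 3: the gap at width $n$ is $O(n^{-4})$.} Write $\varphi_j=\langle\vartheta_j,(z,1)\rangle_+$ with $\vartheta_j$ on the unit circle, and let $k\ge1$. For each sign of $a_j$, divide the neurons into at most $Ck$ groups, consecutive on the circle. We can arrange that each group is a single neuron, or has total weight at most $\cost(F^*)/k$ and spans an arc of length at most $1/k$.

In a group of the second kind, $\sum|a_j|\vartheta_j$ is a nonnegative combination of the two extreme vectors. Replace the group by its two extreme neurons with these coefficients and the common sign. At a given $z$ this changes nothing, unless $\langle\vartheta,(z,1)\rangle$ changes sign on the arc. That happens for at most four groups, and each then contributes an error $O(k^{-2})$ for $|z|\le\sqrt m$. The new network $F_k$ has width at most $Ck$ and uses only neurons of $F^*$, with their original signs. By \eqref{eq:exact} the first-order terms in the objective cancel, so $\Delta(F_k)=\frac12\ED(F_k-F^*)^2\le Ck^{-4}$.

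\emph{Step 4: counting.} Let $F$ be optimal at width $n$. By decreasing $c_\lambda$ we may assume that $n$ is large, so that $\Delta(F)\le Cn^{-4}\le\lambda^2/2$. By \eqref{eq:exact}, $\frac12\ED(F-F^*)^2\le\Delta(F)$. With Lemma~\ref{lem:smooth}(iii) and \eqref{eq:shape}, this gives
\[
\int_{\mathcal I'}(F-g)^2\le C\bigl(n^{-4}+\varepsilon^{1/9}\bigr).
\]
An interval of length $\ell$ on which $F$ is affine contributes at least $c\ell^5$ to this integral. If $F$ has $n_0$ knots in $\mathcal I'$, the integral is thus at least $c(n_0+1)^{-4}$. Hence $n_0+1\ge c\min\{n,\varepsilon^{-1/36}\}$. By Remark~\ref{rem:adm}, these knots lie in $\Omega$ for every admissible reference.
\end{proof}

\subsection{Window cuts and interior intersections of every order}\label{sec:shell}

A set of shell data is finite, so it is not rotation invariant. We show that its BN objective is invariant up to a very small error. Convexity then forces the optimal function to be almost radial. An orthogonal matrix $O$ acts by $(u,S)\mapsto(Ou,OSO^\top)$, and $F\circ O$ is a network with the same cost as $F$.

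\begin{lemma}[Reshuffling restores rotation invariance]\label{lem:rot}
For shell data and $M\ge M_0$, w.h.p.,
\[
\sup_O\bigl(\|p-p\circ O\|_{L^2}+\|q-q\circ O\|_{L^2}\bigr)\le N^{-\kappa_1M}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be a polynomial in $(u,S)$ of degree at most $R/2$. It has degree at most $R$ in the members of the batch. By the inclusion--exclusion used in Lemma~\ref{lem:smooth}, $\ED Q$ and $\ED[yQ]$ are polynomials in the sums $\sum_jx_j^\iota$ and $\sum_jy_jx_j^\iota$, over multi-indices $|\iota|\le R$. By the design property, these sums do not change when $O$ is applied to every input. Hence
\begin{equation}\label{eq:mom}
\ED[Q\circ O]=\ED Q,\qquad\ED[y\,(Q\circ O)]=\ED[yQ].
\end{equation}

Let $\mathbb B\subset\R^D$ be a fixed ball about the origin that contains the support of $p$ and all values of $(u,S)$. Split each $\pi_i$ into its frequencies $|\xi|\le R$ and $|\xi|>R$, and put $k:=\lfloor m/8\rfloor$. For $|\xi|\le R$, the right side of \eqref{eq:env} is at most $C(1+|\xi|)^{-m/4}$. So the largest $C^k$ norm of the low parts has bounded expectation. By \eqref{eq:tail}, the largest supremum of the high parts has expectation at most $CR^{-m/8}$ for large $M$. Thus w.h.p.\ $p$ is within $CR^{1-m/8}$ of a function whose $C^k(2\mathbb B)$ norm is at most $CR$.

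By Jackson's theorem, a function of norm one in $C^k(2\mathbb B)$ is uniformly within $CR^{-k}$ on $\mathbb B$ of a polynomial of degree at most $R/2$. For large $M$ we obtain such a polynomial $Q$ with $|p-Q|\le R^{-m/10}$ on $\mathbb B$. Put $Q_O:=Q-Q\circ O$. Then
\[
\int(p-p\circ O)^2\le CR^{-m/10}+\Bigl|\int p\,\bigl(Q_O-Q_O\circ O^{-1}\bigr)\Bigr|.
\]
The polynomial in the last integral has $\ED$-mean zero by \eqref{eq:mom}. It is bounded by $C$ on $\mathbb B$, so it is $CR^2$-Lipschitz there by Markov's inequality for polynomials. Since $p$ arises from a perturbation of size $Ch$, the last integral is $O(R^2h)$. For large $M$, both terms are at most $R^{-c_dM}$. The proof for $q$ is the same.
\end{proof}

\begin{lemma}[Almost radial functions have many intersections]\label{lem:radial}
Let $d\ge2$, and let $f$ be a $\Lambda$-Lipschitz function on $\R^d$ computed by one hidden ReLU layer. Suppose that its oscillation on $B_r$ is at least $\alpha/4$. Suppose also that $|f(x)-f(x')|\le\zeta$ whenever $|x|=|x'|<r$, where $0<\zeta\le\alpha/(100d)$. Then $f_k(B_r)\ge c\zeta^{-1/4}$ for $k=1,\dots,d$, with $c=c(d,r,\alpha,\Lambda)>0$.
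\end{lemma}

\begin{proof}
Fix a unit vector $e$, and put $g(s):=f(se)$ and $c_1:=\alpha/(10d)$. There is $s<r$ with $|g(s)-g(0)|\ge\alpha/10$. After a change of sign, continuity gives radii $0<r_1<\dots<r_d<r$ with $g(r_k)=g(0)+kc_1$.

\emph{Cuts.} Suppose that $n_0$ effective hyperplanes meet $B_{r_1}$. Restrict $f$ to the disc of radius $r_1$ in a two-dimensional subspace containing $e$. The disc is divided into at most $(n_0+1)^2$ convex cells on which $f$ is affine. Put $r_*:=c_1/(2\Lambda)<r_1$. For $s\in[r_*,r_1]$, the circle of radius $s$ contains an arc of angle $\pi/(n_0+1)$ in the closure of one cell. On this arc, an affine function with gradient $v$ oscillates by at least $c|v|s(n_0+1)^{-2}$. So the gradient on that cell is at most $C\zeta(n_0+1)^2$.

The closure of each such cell covers an interval of radii, on which $g$ oscillates by at most $C\zeta(n_0+1)^2$. At most $(n_0+1)^2$ of these intervals cover $[r_*,r_1]$. Hence
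\[
c_1/2\le|g(r_1)-g(r_*)|\le C\zeta(n_0+1)^4 .
\]
Also $n_0\ge1$, since an affine $f$ would give $2c_1=|f(r_1e)-f(-r_1e)|\le\zeta$. Thus $n_0\ge c\zeta^{-1/4}$.

\emph{Intersections.} Suppose that $k<d$ effective hyperplanes intersect in an affine subspace $E$ of codimension $k$ that meets $B_{r_k}$. Let $x_0$ be the point of $E$ nearest to the origin. Reflection through $x_0$ preserves norms on $E$. If $f$ were affine on $E\cap B_{r_{k+1}}$, it would therefore stay within $\zeta/2$ of $f(x_0)$ on the closure of this set. But $E$ contains points of norms $r_k$ and $r_{k+1}$, so we would have $c_1\le3\zeta$, which is false. Hence some effective hyperplane meets $E\cap B_{r_{k+1}}$ without containing $E$.

By induction, each of the $n_0$ hyperplanes belongs to a $k$-element set with a common point in $B_r$, for every $k\le d$. So $f_k(B_r)\ge n_0/k$.
\end{proof}

\begin{theorem}[All orders at fixed weight decay]\label{thm:shell}
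Consider shell data with $d\ge2$ and $\Omega=B_r$. Fix $\lambda\in(0,\lambda_1]$ and $M\ge M_0(P,\Omega,\lambda)$. There is $c_\lambda>0$ such that w.h.p.\ every BN network satisfies, in inference mode,
\[
1+f_k(\Omega)\ge c_\lambda\min\bigl\{\Delta(F)^{-\kappa},\ N^{\kappa M}\bigr\},\qquad k=1,\dots,d.
\]
\end{theorem}

\begin{proof}
Constants may depend on $\lambda$. By decreasing $c_\lambda$ we may assume that $\Delta(F)$ is below any fixed positive constant, so that $F$ is near-optimal. Take $\kappa_1\le\kappa_0$. By Lemmas~\ref{lem:opt}(ii), \ref{lem:smooth}(iii) and~\ref{lem:rot}, $J(F\circ O)\le J(F)+CN^{-\kappa_1M}$ for every $O$. The average of $F$ and $F\circ O$ is a network of the same cost, so
\[
J^*\le\tfrac12J(F)+\tfrac12J(F\circ O)-\tfrac18\ED(F-F\circ O)^2 .
\]
Using Lemma~\ref{lem:smooth}(iii) again, we get $\int(F-F\circ O)^2p\le C(\Delta(F)+N^{-\kappa_1M})$.

On the convex, rotation invariant set $B_{r_0}\times\mathcal S$ we have $p\ge c$. There $F$ is $(C_1/\lambda)$-Lipschitz, with $C_1$ independent of $M$. The $L^2$ bound therefore implies
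\[
\sup_{B_{r_0}\times\mathcal S}|F-F\circ O|\le\zeta:=C\bigl(\Delta(F)+N^{-\kappa_1M}\bigr)^{1/(D+2)}.
\]
By the design property, the training set has mean $0$ and covariance $\sigma^2I$, and w.h.p.\ $\sigma^2I\in\mathcal S$. So the inference map $f:=F(\cdot,\sigma^2I)$ satisfies $|f(x)-f(Ox)|\le\zeta$ on $B_r$.

Since $\int\Gamma=0$ and $\int|\Gamma|\le2$, Proposition~\ref{prop:witness} shows that $F$ oscillates by at least $\alpha/2$ on $\mathcal O$. For $M\ge M_0(P,\Omega,\lambda)$ we have $|F(u,S)-f(u)|\le2C_1s_M/\lambda\le\alpha/8$ on $\mathcal O$. Hence $f$ oscillates by at least $\alpha/4$ on $B_r$. Lemma~\ref{lem:radial} completes the proof.
\end{proof}

\begin{corollary}[Both orderings hold at the optimum]\label{cor:hyp}
In the setting of Theorem~\ref{thm:shell}, let $A:=(d^2+1)/\kappa$ and $M\ge A$. W.h.p., every BN network with $\Delta(F)\le N^{-A}$, in inference mode, and every optimal baseline network satisfy
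\[
f_k^{\mathrm{BN}}>f_k^{\mathrm{base}}\quad(k=1,\dots,d),\qquad\Nreg^{\mathrm{BN}}>\Nreg^{\mathrm{base}}
\]
in every window containing $B_r$, in particular in $(-r,r)^d$. Such BN networks exist at every width $n\ge\lambda^{-2}N^A$, and they include all networks optimal at that width.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:shell} gives $1+f_k^{\mathrm{BN}}\ge c_\lambda N^{d^2+1}$. All baseline counts are $O(N^{d^2})$ by Proposition~\ref{prop:base}. The last claim follows from Lemma~\ref{lem:opt}(i).
\end{proof}

The case $k=1$ is the ordering in Hypothesis~1 of \citet{qi}, and the cases $k\ge2$ are those in their Hypothesis~2. Here coincident hyperplanes are counted once, and BN is evaluated in inference mode, as in their exact enumerations. The inequalities hold for every pair of networks as above, so they also hold in expectation for any training procedure that returns such networks. No general position assumption is needed.

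\section{Discussion}\label{sec:discussion}

Earlier geometric accounts of BN attribute its fine partition to the placement of hyperplanes relative to the batch centroid. Full-batch BN places them in the same way, yet it obeys the bound of Proposition~\ref{prop:base}. Small batches alone do not change the picture either. If the training set is split once into batches with nonsingular covariances, the objective involves only $N$ values of $(u,S)$, and the argument of Remark~\ref{rem:cara} gives an optimum with at most $N+1$ neurons. The growth beyond these bounds comes from reshuffling, which presents each example with $\binom{N-1}{M-1}$ different normalizations.

The results also change how a large region count should be read. By \eqref{eq:shape}, the optimal one-dimensional network agrees on an interval, up to $N^{-\Omega(M)}$, with a strictly convex or strictly concave function that has several bounded derivatives. Its many regions are the pieces needed to follow a curved function. A finer partition under BN can thus indicate a smoother predictor.

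There is a computational consequence. In fixed dimension, full-batch BN networks can be trained to optimality in polynomial time \citep{ergen}. Under reshuffling, in the settings of our theorems, merely listing the neurons of an optimal network takes time $N^{\Omega(M)}$.

\section{Limitations}\label{sec:limitations}

\paragraph{Optima and trajectories.} The theorems concern networks that are optimal or nearly so. We do not prove that SGD or Adam reaches them, and we do not prove the hypotheses of \citet{qi} at a finite training time.

\paragraph{Model.} We treat one hidden layer, squared loss, weight decay that includes $\gamma$ and $\beta$, and BN without its stabilizing constant. In a deep BN network the prediction depends on the batch through more than its mean and covariance, so Lemma~\ref{lem:smooth} does not apply directly.

\paragraph{Range of the results.} For independent data with $d\ge2$, our bound grows only as $\lambda$ decreases, and it does not cover intersections. Both restrictions are removed for shell data. The exponent $\kappa$ is small and the thresholds on $M$, $N$ and $n$ are large. The theorems therefore do not predict counts at the scale of existing experiments, and we report no experiments.

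\section{Conclusion}\label{sec:conclusion}

Averaging over reshuffled mini-batches makes a finite training set act like a smooth distribution, up to an error $N^{-\Omega(M)}$. As a result, the sparsity of optimal shallow ReLU networks fails under training-time BN. The number of hyperplanes that an optimum needs can be $N^{\Theta(M)}$, against at most $4N^d$ without BN or with full-batch BN, and $N^{\Omega(M)}$ of them cut a prescribed window on which the target is not affine. For shell data the same growth holds for interior intersections of every order. Deep networks, and independent data at fixed weight decay in dimension $d\ge2$, remain open.

\end{document}
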